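\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\toD}{\overset{D}{\rightarrow}}

\begin{document}

\title{The limiting behavior of infinitely divisible exponential dispersion models on cones of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $Y_t$ follow the exponential dispersion model, with Jorgensen parameter $t$, generated by a driftless infinitely divisible law on positive semidefinite $d\times d$ matrices. For $d=1$, Bar-Lev and Letac proved that a logarithmic L\'{e}vy tail gives $Y_t^{-t}$ a Pareto limit as $t\to0$. For every $d$ we give necessary and sufficient conditions on the L\'{e}vy measure for the matrix power $Y_t^{t}$ to converge in law to a limit whose norm is not almost surely $1$. Among these limits, we determine all those whose eigenspaces are in general position, in particular all those with a density, together with their domains of attraction. They are suprema of Poisson processes for the spectral order. For $d=2$ a logarithmic tail alone does not ensure convergence. It does ensure the convergence of $Y_t^{-t}$, in any dimension, if the L\'{e}vy measure is subanalytic near zero and unbounded in every direction. Four examples are worked out.
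\end{abstract}

\section{Introduction}

Let $\mu$ be a driftless infinitely divisible law on $[0,\infty)$ with L\'{e}vy measure $\nu$. Let $Y_t$ have the distribution $EDM(\theta_0,t)$ of the exponential dispersion model (EDM) generated by $\mu$, with natural parameter $\theta_0$ and Jorgensen parameter $t$. Using a Laplace transform criterion of Bar-Lev and Enis (1987), Bar-Lev and Letac (2010, Proposition 1) showed that
\begin{equation}
\nu((r,\infty))\sim-\ell\log r\quad(r\to0),\qquad \ell>0, \label{BL}
\end{equation}
implies $Y_t^{-t}\toD Y_0$ as $t\to0$, where $\PP(Y_0>y)=y^{-\ell}$ for $y\ge1$. Bar-Lev, L\"{o}pker and Stadje (2012) proved that (\ref{BL}) is also necessary and that no other non-degenerate limit occurs. They also treated other slowly varying normings. Functional and trimmed versions are due to Kella and L\"{o}pker (2013) and Maller and Schindler (2019). All these results are one-dimensional. They reflect the principle of Darling (1952) that a sum with slowly varying tails behaves like its largest term.

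EDM's are equally well defined for random vectors and matrices, so one may ask what becomes of the Pareto limit when $Y_t$ is a positive semidefinite matrix and $Y_t^{-t}$ is a matrix power. To our knowledge this has not been studied. The largest jump now accounts only for the top of the spectrum. The other eigenvalues depend on several jumps and on the angles between them, even when these angles are exponentially small in $1/t$.

We work with $Y_t^t$, which makes sense for singular matrices too. We assume that there is no drift, and we leave aside limits $Z$ with $\|Z\|=1$ almost surely (for $d=1$, the constant $1$). Under these conventions we prove the following.
\begin{itemize}
\item $Y_t^t$ converges in law if and only if $\nu$ satisfies a sequence of conditions $(C_1),(C_2),\dots$, the first of which is a matrix form of (\ref{BL}) (Proposition \ref{P1}). Already for $2\times2$ matrices, no finite number of them suffices (Example \ref{E4}).
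\item The limits whose eigenspaces are in general position, which include all limits with a density, form an explicit family $Z_\sigma$ indexed by finite measures $\sigma$. Their domains of attraction are described by the first condition alone (Proposition \ref{P2}). For $d=1$ this is the theorem of Bar-Lev and Letac together with its converse. For vectors with nonnegative entries, general position is no restriction.
\item If $\nu$ is subanalytic near $0$, then the scalar bound $\nu(\|x\|>r)=O(\log(1/r))$ implies that $Y_t^t$ converges, with no general position assumption. If moreover $\nu$ is unbounded in every direction, then $Y_t^{-t}$ converges (Proposition \ref{P3}).
\end{itemize}
We do not classify the limits that are not in general position. Example \ref{E3} shows that they need not be given by the formula of Proposition \ref{P2}.

Section 2 contains the notation, three lemmas and the main results. The examples are in Section 3.

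\section{Preliminaries and the main results}

Fix an orthogonal decomposition $\R^d=H_1\oplus\dots\oplus H_q$, and let $\C$ be the cone of positive semidefinite symmetric matrices which preserve each $H_j$. The case $q=1$ gives all positive semidefinite matrices, and the case $q=d$ gives the orthant $[0,\infty)^d$. With $\|\cdot\|$ the operator norm, put $K=\{a\in\C:\|a\|\le1\}$. Real functions are applied to a symmetric matrix through its eigenvalues.

Let $\nu$ be a measure on $\C\setminus\{0\}$ with $\int\min(1,\|x\|)\nu(dx)<\infty$, and write $G(r)=\nu(\|x\|>r)$. Let $\mu_t$ be the law of the sum of the points (the \emph{jumps}) of a Poisson process with intensity $t\nu$, and let $\mu=\mu_1$. If $\theta_0$ is a symmetric matrix with $L(\theta_0)=\int e^{-\tr(\theta_0x)}\mu(dx)<\infty$, then
\[
EDM(\theta_0,t)(dx)=L(\theta_0)^{-t}e^{-\tr(\theta_0x)}\mu_t(dx).
\]
Throughout, $Y_t$ has this law, $\theta_0$ is fixed and $t\to0$.

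Since $\mu_t\to\delta_0$ weakly, the density above tends to $1$ in $\mu_t$-probability. Hence the total variation distance between $EDM(\theta_0,t)$ and $\mu_t$ tends to $0$. Removing a part of finite mass from $\nu$ changes $\mu_t$ by $O(t)$ in total variation. \emph{In all proofs we may therefore assume that $\theta_0=0$ and that $\nu$ is carried by $K$.} Also $\PP(Y_t\in K)\to1$, so any limit $Z$ of $Y_t^t$ lies in $K$. The statement $Y_t^{-t}\toD Y_0$ is understood to include $\PP(\det Y_t>0)\to1$. It is equivalent to $Y_t^t\toD Z$ with $Z$ almost surely invertible and $Y_0=Z^{-1}$.

For $a\in\C$ and $u\ge0$, let $V(a,u)$ be the sum of the eigenspaces of $a$ with eigenvalue $>u$, and let $\Pi(a,u)$ be the orthogonal projection on it. For $0<u<1$ set $\tau_u(r)=\min(1,\max(u,r))$. Then
\begin{equation}
\tau_u(a)=uI+\int_u^1\Pi(a,v)\,dv,\qquad\text{and}\quad\|\tau_u(a)-a\|\le u\ \text{ if }a\in K. \label{tau}
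\end{equation}
If $(a_i)$ is a finite sequence in $\C$, or a sequence tending to $0$, its \emph{spectral supremum} (Olson, 1971) is the element of $\C$ defined by
\[
V\Big(\bigvee_ia_i,u\Big)=\sum_iV(a_i,u)\qquad(u>0).
\]
This operation underlies the free extreme values of Ben Arous and Voiculescu (2006) and their random matrix version by Benaych-Georges and Cabanal-Duvillard (2010).

Let $S=\{w\in\C:\|w\|=1/e\}$. Each $a\in\C$ with $0<\|a\|<1$ is uniquely $w^s$ with $s>0$ and $w\in S$. For a finite measure $\sigma$ on $S$ of mass $\ell\ge0$, let $\Lambda_\sigma$ be the image of $ds\,\sigma(dw)$ under $(s,w)\mapsto w^s$. Put
\[
Z_\sigma=\bigvee_iw_i^{s_i},
\]
where $s_1<s_2<\cdots$ is a Poisson process of rate $\ell$ and the $w_i$ are i.i.d.\ with law $\sigma/\ell$, independent of it ($Z_\sigma=0$ if $\ell=0$). The points $w_i^{s_i}$ form a Poisson process with intensity $\Lambda_\sigma$. The construction is modelled on the representation of max-stable vectors by de Haan and Resnick (1977).

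Consider subspaces $V_1,\dots,V_n$, each of which is the sum of its intersections with the $H_j$. We say that they are in \emph{general position} if
\[
\dim\sum_i(V_i\cap H_j)=\min\Big(\dim H_j,\ \sum_i\dim(V_i\cap H_j)\Big)\quad\text{for each }j.
\]
A $\sigma$-finite measure $\rho$ on $\C$ is \emph{generic} if, for every $n$ and $\rho^{\otimes n}$-almost every $(a_1,\dots,a_n)$, the subspaces $V(a_1,u_1),\dots,V(a_n,u_n)$ are in general position for all $u_1,\dots,u_n>0$. Clearly $\sigma$ is generic if and only if $\Lambda_\sigma$ is. If $q=d$, every measure is generic. A uniformly rotated subspace of $H_j$ is almost surely in general position with any given subspace of $H_j$. So, by induction on $n$, a measure invariant under conjugation by the orthogonal groups of the $H_j$ is generic. This applies to Lebesgue measure on $\C$, and therefore \emph{every law with a density on $\C$ is generic}.

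We now state the conditions on $\nu$. Let $\Lambda_t$ be the image of $t\nu|_K$ under $x\mapsto x^t$. The matrix form of (\ref{BL}) is
\begin{equation}
\int f\,d\Lambda_t\to\int f\,d\Lambda_\sigma\quad\text{for all }f\in C(K)\text{ vanishing near }0. \tag{$T_\sigma$}
\end{equation}
For $d=1$ it says that $G(r)/\log r\to-\ell$. For $0<u<1$ and $f\in C(K)$ define $m_t(u)=\Lambda_t(\|a\|>u)$, $M^u_{0,t}(f)=f(uI)$ and, for $n\ge1$,
\[
M^u_{n,t}(f)=t^n\int_{\{u^{1/t}<\|x_i\|\le1,\ i\le n\}}f\big(\tau_u((x_1+\dots+x_n)^t)\big)\,\nu(dx_1)\cdots\nu(dx_n).
\]
The $n$th condition is
\begin{equation}
M^u_{n,t}(f)\text{ has a finite limit for all }u\in(0,1)\text{ and }f\in C(K). \tag{$C_n$}
\end{equation}
We shall also use the bound
\begin{equation}
G(r)=O(\log(1/r))\quad(r\to0). \label{B}
\end{equation}
It holds if and only if $m_t(u)=O(1)$ for one, or equivalently for every, $u\in(0,1)$. The modulus of continuity of $f$ is denoted by $\omega_f$.

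Kato (1979) proved that $(a_1^{1/t}+\dots+a_n^{1/t})^t\to\bigvee a_i$ for fixed $a_i$. We need a version in which the matrices move with $t$, and this is where general position enters.

\begin{lemma}\label{L1}
Let $t\to0$ along a sequence. Let $x_{1,t},\dots,x_{n,t}\in K$ have sum $y_t$, and suppose that $x_{i,t}^t\to a_i$ and $y_t^t\to b$. If $u>0$ and $V(a_1,u),\dots,V(a_n,u)$ are in general position, then $V(b,u)=\sum_iV(a_i,u)$.
\end{lemma}

\begin{proof}
Working in each block, we may assume $q=1$. Since $\|b\|\le1$, we may assume $u<1$. Choose $u<v<v'<1$ such that $(u,v']$ contains no eigenvalue of $b$ or of any $a_i$. For $z=v$ and $z=v'$ we then have
\[
\Pi(x_{i,t},z^{1/t})\to\Pi(a_i,u),\qquad \Pi(y_t,z^{1/t})\to\Pi(b,u).
\]
Put $P=\Pi(x_{i,t},(v')^{1/t})$ and $Q=I-\Pi(y_t,v^{1/t})$. In the order of quadratic forms,
\[
(v')^{1/t}QPQ\le Qx_{i,t}Q\le Qy_tQ\le v^{1/t}I.
\]
Thus $\|PQ\|^2\le(v/v')^{1/t}\to0$, which gives $V(a_i,u)\subset V(b,u)$.

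On the orthogonal complement of $\sum_iV(x_{i,t},v^{1/t})$, the quadratic form of $y_t$ is at most $nv^{1/t}$ on unit vectors, and $nv^{1/t}\le(v')^{1/t}$ for small $t$. By the minimax principle,
\[
\dim V(y_t,(v')^{1/t})\le\sum_i\dim V(x_{i,t},v^{1/t}).
\]
In the limit, $\dim V(b,u)\le\min(d,\sum_i\dim V(a_i,u))=\dim\sum_iV(a_i,u)$.
\end{proof}

\begin{lemma}\label{L2}
Assume (\ref{B}). Fix $u\in(0,1)$ and $f\in C(K)$, and define the entire function
\[
F_t(z)=e^{-zm_t(u)}\sum_{n\ge0}\frac{z^n}{n!}M^u_{n,t}(f).
\]
Then $\E f(\tau_u(Y_{ct}^t))-F_t(c)\to0$ for every $c>0$.
\end{lemma}

\begin{proof}
Write $Y_{ct}=B_t+R_t$, where $B_t$ is the sum of the jumps of norm $>u^{1/t}$. Conditioning on their number gives $\E f(\tau_u(B_t^t))=F_t(c)$. So it suffices to prove that
\begin{equation}
\tau_u(Y_{ct}^t)-\tau_u(B_t^t)\to0\quad\text{in probability}. \label{cut}
\end{equation}
By (\ref{B}),
\begin{equation}
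\E\|R_t\|\le ct\int_0^{u^{1/t}}G(r)\,dr=O(u^{1/t}). \label{small}
\end{equation}
Markov's inequality gives $\PP(\|R_t\|^t>v)\to0$ for each $v>u$. Hence there are numbers $v_t\downarrow u$ such that, with probability tending to $1$, we have $B_t,R_t\in K$ and $\|R_t\|^t\le v_t$.

We claim that $\tau_u((x+x')^t)-\tau_u(x^t)\to0$ uniformly over $x,x'\in K$ with $\|x'\|^t\le v_t$. Otherwise compactness gives a sequence along which $x^t\to a$, $(x')^t\to a'$ and $(x+x')^t\to b$, with $\|a'\|\le u$ and $\tau_u(a)\ne\tau_u(b)$. For $v\ge u$ we have $V(a',v)=\{0\}$, so Lemma \ref{L1} gives $V(b,v)=V(a,v)$. By (\ref{tau}), $\tau_u(a)=\tau_u(b)$, a contradiction. This proves (\ref{cut}).
\end{proof}

\begin{lemma}\label{L3}
(i) Assume (\ref{B}), and assume that $M^u_{1,t}(f)$ converges for all $u\in(0,1)$ and all $f\in C(K)$ with $f(uI)=0$. Then $(T_\sigma)$ holds for a finite measure $\sigma$ which is determined by these limits.

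(ii) If $(T_\sigma)$ holds, then for each $u\in(0,1)$ the restriction of $\Lambda_t$ to $\{\|a\|>u\}$ converges weakly to that of $\Lambda_\sigma$. In particular $m_t(u)\to-\ell\log u$, and (\ref{B}) and $(C_1)$ hold.
\end{lemma}

\begin{proof}
If $f$ vanishes on $\{\|a\|\le\epsilon\}$ and $u<\epsilon<1$, then
\[
\Big|M^u_{1,t}(f)-\int f\,d\Lambda_t\Big|\le\omega_f(u)\,m_t(\epsilon).
\]
Letting $t\to0$ and then $u\to0$, we see that $\int f\,d\Lambda_t$ converges. By the Riesz theorem the limit is $\int f\,d\Lambda$ for a Radon measure $\Lambda$ on $K\setminus\{0\}$. The identity $\int f\,d\Lambda_{ct}=c\int f(a^c)\Lambda_t(da)$ gives
\[
\Lambda(A)=c\,\Lambda(\{a:a^c\in A\})\qquad(c>0).
\]
So $\{\|a\|=1\}$, whose mass is finite, has mass $0$. In the coordinates $(s,w)$ we get $\Lambda((0,c]\times A')=c\,\Lambda((0,1]\times A')$ for Borel sets $A'\subset S$. Thus $\Lambda=\Lambda_\sigma$ with $\sigma(A')=\Lambda((0,1]\times A')$, which proves (i). Part (ii) follows from $\Lambda_\sigma(\|a\|=u)=0$.
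\end{proof}

Our first result needs no regularity assumption on $\nu$. The change of $t$ into $ct$ in its proof was used for $d=1$ by Bar-Lev, L\"{o}pker and Stadje (2012). Here we continue analytically in $c$, which separates the contributions of one jump, two jumps, and so on.

\begin{proposition}\label{P1}
The following are equivalent.
\begin{enumerate}
\item[(a)] $Y_t^t\toD Z$ for some $Z$ with $\PP(\|Z\|<1)>0$.
\item[(b)] $(C_n)$ holds for every $n\ge1$.
\end{enumerate}
Condition $(C_1)$ holds if and only if $(T_\sigma)$ holds for some $\sigma$. Under (a), this $\sigma$ is determined by the law of $Z$, and $\PP(\|Z\|\le u)=u^\ell$ for $0<u<1$, where $\ell=\sigma(S)$.
\end{proposition}

\begin{proof}
Condition $(C_1)$ with $f=1$ implies (\ref{B}). So the assertion about $(C_1)$ follows from Lemma \ref{L3}. Since $\|Y_t\|$ is at least the norm of each jump, any limit $Z$ of $Y_t^t$ satisfies
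\begin{equation}
\PP(\|Z\|<u)\le\liminf\PP(\|Y_t\|^t<u)\le\liminf e^{-m_t(u)}. \label{up}
\end{equation}

Assume (a). The left side of (\ref{up}) is positive for some $u<1$, so (\ref{B}) holds. Now let $u$ and $f$ be arbitrary. For $c>0$ we have $Y_{ct}^t=(Y_{ct}^{ct})^{1/c}\toD Z^{1/c}$, and Lemma \ref{L2} gives
\begin{equation}
F_t(c)\to\E f(\tau_u(Z^{1/c})). \label{Fc}
\end{equation}
Moreover $|F_t(z)|\le\|f\|_\infty e^{2|z|m_t(u)}$ for complex $z$. By Vitali's theorem $F_t$ converges locally uniformly in the plane, to a function determined by the law of $Z$. If $f(uI)=0$, then $F_t'(0)=M^u_{1,t}(f)$. So Lemma \ref{L3}(i) gives $(T_\sigma)$, with $\sigma$ determined by the law of $Z$. By Lemma \ref{L3}(ii), $m_t(u)$ converges. Hence, for every $f$, the functions $e^{zm_t(u)}F_t(z)$ converge locally uniformly. Their Taylor coefficients converge, which is (b).

Assume (b). Since $|M^u_{n,t}(f)|\le\|f\|_\infty m_t(u)^n$, dominated convergence shows that $F_t(1)$ converges. By Lemma \ref{L2}, so does $\E f(\tau_u(Y_t^t))$. If $f$ is bounded and uniformly continuous on $\C$, this expectation differs from $\E f(Y_t^t)$ by at most $\omega_f(u)+o(1)$. As $u$ is arbitrary, $\E f(Y_t^t)$ converges. Since $\PP(Y_t^t\in K)\to1$, it follows that $Y_t^t\toD Z$ for some $Z$.

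Finally, (\ref{cut}) with $c=1$ gives $\tau_u(B_t^t)\toD\tau_u(Z)$, and $\PP(B_t=0)=e^{-m_t(u)}\to u^\ell$. Therefore $\PP(\|Z\|\le u)=\PP(\tau_u(Z)=uI)\ge u^\ell$, while $\PP(\|Z\|<u)\le u^\ell$ by (\ref{up}). Both bounds hold for all $u\in(0,1)$, so $\PP(\|Z\|\le u)=u^\ell$. In particular (a) holds.
\end{proof}

For generic limits the first condition is the only one needed, and the limit is explicit.

\begin{proposition}\label{P2}
For a random element $Z$ of $\C$, the following are equivalent.
\begin{enumerate}
\item[(a)] $Y_t^t\toD Z$, the law of $Z$ is generic, and $\PP(\|Z\|<1)>0$.
\item[(b)] $(T_\sigma)$ holds for a generic $\sigma$, and $Z$ has the law of $Z_\sigma$.
\end{enumerate}
Every generic finite measure $\sigma$ on $S$ arises from some $\mu$, and distinct ones give distinct laws. The matrix $Z_\sigma$ is almost surely invertible if and only if $\int w\,\sigma(dw)$ is positive definite. In that case (b) gives $Y_t^{-t}\toD Z_\sigma^{-1}$.
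\end{proposition}

If $Z$ has a density on $\C$, the last two requirements in (a) follow from the first.\medskip

\begin{proof}
Assume (b). The case $\ell=0$ follows from Proposition \ref{P1}, since then $m_t(u)\to0$. Let $\ell>0$. We have
\[
M^u_{n,t}(f)=\int_{\{\|a_i\|>u,\ i\le n\}}f\big(\tau_u((a_1^{1/t}+\dots+a_n^{1/t})^t)\big)\,\Lambda_t(da_1)\cdots\Lambda_t(da_n).
\]
By Lemma \ref{L1} and compactness, $\Lambda_\sigma^{\otimes n}$-almost every $(a_1,\dots,a_n)$ has the following property: whenever $a_{i,t}\to a_i$ in $K$, we have $(\sum_ia_{i,t}^{1/t})^t\to\bigvee_ia_i$. Lemma \ref{L3}(ii) and the extended continuous mapping theorem (Kallenberg, 2002, Theorem 4.27) then give
\[
M^u_{n,t}(f)\to\int_{\{\|a_i\|>u,\ i\le n\}}f\big(\tau_u(a_1\vee\dots\vee a_n)\big)\,\Lambda_\sigma(da_1)\cdots\Lambda_\sigma(da_n).
\]
So $Y_t^t$ converges by Proposition \ref{P1}. The matrix $\tau_u(Z_\sigma)$ depends only on the Poisson points of norm $>u$, and summing over their number shows that $F_t(1)\to\E f(\tau_u(Z_\sigma))$. By Lemma \ref{L2}, on letting $u\to0$, the limit of $Y_t^t$ has the law of $Z_\sigma$.

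To see that this law is generic, take independent copies $Z_1,\dots,Z_n$ of $Z_\sigma$ and work in one block, of dimension $h$. Each $V(Z_k,u_k)$ is a finite sum of subspaces $V(w_{k,i},u_k^{1/s_{k,i}})$. Let $D_k$ be the sum of their dimensions. The $w_{k,i}$ are i.i.d.\ with a generic law. So almost surely, for all $u_1,\dots,u_n$, we have $\dim V(Z_k,u_k)=\min(h,D_k)$ and
\[
\dim\sum_kV(Z_k,u_k)=\min\Big(h,\sum_kD_k\Big)=\min\Big(h,\sum_k\min(h,D_k)\Big).
\]
This proves (a).

Assume (a). By Proposition \ref{P1}, $(T_\sigma)$ holds for some $\sigma$. For $f\ge0$, keep only the term $n=1$ of $F_t(1)$ in (\ref{Fc}). This gives
\[
\E f(\tau_u(Z))\ge u^\ell\int_{\{\|a\|>u\}}f(\tau_u(a))\,\Lambda_\sigma(da).
\]
So the image under $\tau_u$ of the restriction of $\Lambda_\sigma$ to $\{\|a\|>u\}$ is absolutely continuous with respect to the law of $\tau_u(Z)$. The same holds for the $n$-fold products. Now $V(\tau_u(a),v)=V(a,v)$ for $a\in K$ and $v\ge u$. Hence, for $\Lambda_\sigma^{\otimes n}$-almost every $(a_i)$ with all $\|a_i\|>u$, the subspaces $V(a_i,u_i)$ are in general position for all $u_i\ge u$. Letting $u\to0$ along a sequence shows that $\Lambda_\sigma$, and so $\sigma$, is generic. The first part of the proof now identifies the law of $Z$, and (b) follows.

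Given $\sigma$, take $\nu=\Lambda_\sigma$. Then $\int\|x\|\nu(dx)=\ell<\infty$ and $\Lambda_t=\Lambda_\sigma$ for all $t$. So every generic $\sigma$ occurs, and by Proposition \ref{P1} it is determined by the law of $Z_\sigma$.

The range of $Z_\sigma$ is the sum of the ranges of the $w_i$. If $\int w\,\sigma(dw)$ is positive definite, then so is $w_1+\dots+w_n$ for large $n$, by the law of large numbers. Otherwise a nonzero vector in the kernel of $\int w\,\sigma(dw)$ is almost surely in the kernel of every $w_i$.
\end{proof}

We next use Proposition \ref{P1} to obtain convergence from the scalar bound (\ref{B}), without general position. Here \emph{subanalytic} means globally subanalytic, that is, definable in the real field expanded by the restrictions of analytic functions to compact cubes. Semialgebraic functions are subanalytic, and so is $e^{-\tr x}$ on $K$. We call $\nu$ \emph{subanalytic near $0$} if, for some $\delta\in(0,1]$, its restriction to $\{\|x\|\le\delta\}$ is the image of a measure $p(\xi)d\xi$ on some $\R^k$ under a map $\xi\mapsto x(\xi)$, with $p$ and $x(\cdot)$ subanalytic. Such a $\nu$ may be singular, for instance carried by matrices of rank one.

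A function is \emph{constructible} if it is a finite sum of finite products of subanalytic functions and of logarithms of positive subanalytic functions. We use four known facts, in which $X$ is a subanalytic set.
\begin{enumerate}
\item[(F1)] If $h$ is subanalytic on $X\times\R^k$ and $h(\rho,\cdot)$ is integrable for each $\rho\in X$, then $\rho\mapsto\int h(\rho,\xi)d\xi$ is constructible (Comte, Lion and Rolin, 2000; Cluckers and Miller, 2011, Theorem 1.3).
\item[(F2)] If $\Phi$ is constructible on $X\times\R$ and $\Phi(\rho,y)\to0$ as $y\to\infty$ for each $\rho$, then there are $\eta>0$ and a subanalytic $g>0$ such that $|\Phi(\rho,y)|\le y^{-\eta}$ for $y>g(\rho)$ (Cluckers and Miller, 2011, Proposition 1.5).
\item[(F3)] The structure $\R_{\mathrm{an},\exp}$, in which the exponential and all constructible functions are definable, is o-minimal (van den Dries and Miller, 1994). Hence a function of $t>0$ which is definable in it and bounded near $0$ has a limit at $0$.
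\item[(F4)] For small $r>0$, a subanalytic function of $r$ is a convergent Puiseux series with finitely many negative powers (see van den Dries, 1986). A constructible function of $r$ is therefore a polynomial in $\log r$ with such series as coefficients. If it tends to $+\infty$ as $r\to0$, it is eventually at least a positive multiple of $\log(1/r)$.
\end{enumerate}

\begin{proposition}\label{P3}
Suppose that $\nu$ is subanalytic near $0$ and satisfies (\ref{B}). Then $Y_t^t\toD Z$ for some $Z$ with $\|Z\|<1$ almost surely. Suppose also that $\nu$ is unbounded in every direction, that is,
\begin{equation}
\nu(\{x:xv\ne0\})=\infty\quad\text{for every nonzero }v\in\R^d. \label{type1}
\end{equation}
Then $Z$ is almost surely invertible, $Y_t^{-t}\toD Z^{-1}$, and the smallest eigenvalue of $Z^{-1}$ has a Pareto law.
\end{proposition}

\begin{proof}
We may assume that $\nu$ is carried by $\{\|x\|\le\delta\}$. We first verify $(C_n)$. By (\ref{B}) and the Weierstrass theorem it is enough to take a polynomial $f$. Choose $u=u_0<\dots<u_J=1$ with mesh at most $\epsilon$. For all $y\in\C$ and $t>0$, the matrix $\tau_u(y^t)$ is within $\epsilon$ of
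\[
uI+\sum_{j=1}^J(u_j-u_{j-1})\,\Pi(y,u_j^{1/t})\in K.
\]
The map $(y,\rho)\mapsto\Pi(y,\rho)$ is semialgebraic. Indeed, $\Pi(y,\rho)$ is the unique orthogonal projection commuting with $y$ such that $y-\rho I$ is positive definite on its range and negative semidefinite on its kernel. Substituting this approximation in $M^u_{n,t}(f)$ and using (F1), we get a constructible function $\Psi$ on $(0,\infty)^{J+1}$ with
\[
\big|M^u_{n,t}(f)-t^n\Psi(u_0^{1/t},\dots,u_J^{1/t})\big|\le\omega_f(\epsilon)\,m_t(u)^n.
\]
The term containing $\Psi$ is bounded for small $t$, so it converges by (F3). As $\epsilon$ is arbitrary, $(C_n)$ holds. Proposition \ref{P1} gives the first assertion.

Now assume (\ref{type1}). We first show that the jumps leave all proper subspaces at a uniformly positive rate. For a subspace $V$ of $\R^d$, identified with its orthogonal projection, put
\[
G(r,V)=\nu(\|x\|>r,\ \operatorname{range}x\not\subset V),\qquad \phi_t(V)=t\,G(e^{-1/t},V).
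\]
The function $G(r,V)$ is constructible by (F1). If $V\ne\R^d$, it tends to $\infty$ as $r\to0$ by (\ref{type1}), so (F4) gives
\begin{equation}
\liminf\phi_t(V)>0. \label{fixed}
\end{equation}
By (F3) the limits $\gamma_k=\lim_{t\to0}\inf_{\dim V\le k}\phi_t(V)$ exist. We have $\gamma_0>0$ and $\gamma_d=0$. Let $k$ be the smallest index with $\gamma_k=0$, and choose $V_t$ of dimension at most $k$ with $\phi_t(V_t)\to0$. Then
\[
\phi_t(V_t\cap V_{t/2})\le\phi_t(V_t)+2\phi_{t/2}(V_{t/2})\to0.
\]
Since $\gamma_{k-1}>0$, the intersection has dimension $k$ for small $t$, that is, $V_t=V_{t/2}$. So $V_t$ is eventually constant along $t=2^{-i}$, and (\ref{fixed}) forces $k=d$. Hence there is $\gamma>0$ such that $\phi_t(V)\ge\gamma$ for all small $t$ and all $V\ne\R^d$.

Realize $(Y_s)$ as a L\'{e}vy process, and let $B(c)$ be the sum of its jumps of norm $>e^{-1/t}$ up to time $ct$. As $c$ increases, the range of $B(c)$ is an increasing Markov chain of subspaces, which leaves $V$ at rate $\phi_t(V)$. Its mean time to reach $\R^d$ is at most $d/\gamma$. Therefore
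\begin{equation}
\PP(\det B(c)=0)\le d/(c\gamma). \label{sing}
\end{equation}

It remains to exclude determinants which are positive but too small. The function
\[
\Phi(r,y)=\sum_{n=1}^d\nu^{\otimes n}\big(\|x_i\|>r\text{ for all }i,\ \ 0<y\det(x_1+\dots+x_n)\le1\big)
\]
is constructible on $(0,1)\times\R$ and tends to $0$ as $y\to\infty$. By (F2) and (F4) there is $N>0$ with $\Phi(r,r^{-N})\to0$ as $r\to0$. If $B(c)$ is invertible, then some set of at most $d$ of its jumps has an invertible sum, and the determinant of that sum is at most $\det B(c)$. Bounding the probability by the expected number of such sets, we get for $ct\le1$
\[
\PP\big(0<\det B(c)\le e^{-N/t}\big)\le\Phi(e^{-1/t},e^{N/t})\to0.
\]
Since $\det Y_{ct}\ge\det B(c)$ and $Y_{ct}^t\toD Z^{1/c}$, this and (\ref{sing}) give
\[
\PP(\det Z>0)\ge\PP(\det Z^{1/c}\ge e^{-N})\ge1-d/(c\gamma).
\]
Letting $c\to\infty$ shows that $Z$ is almost surely invertible. In particular $\ell>0$, and $1/\|Z\|$ is Pareto with index $\ell$ by Proposition \ref{P1}.
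\end{proof}

As in dimension one, other slowly varying tails can be handled by a change of norming.

\begin{remark}
\rm Let $h$ be an increasing homeomorphism of $[0,\infty)$ such that $h(1)=1$ and $-\log h$ is slowly varying at $0$. Apply the norming $x\mapsto h(x)^t$, instead of $x\mapsto x^t$, to $Y_t$, to the jumps and to their sums. Replace the thresholds $u^{1/t}$ by $r_t(u)=h^{-1}(u^{1/t})$, and (\ref{B}) by $G=O(-\log h)$. Propositions \ref{P1} and \ref{P2} then hold with the same proofs. Indeed, $h^{ct}=(h^t)^c$; slow variation gives $r_t(v)/r_t(v')\to0$ for $v<v'<1$; and Karamata's theorem gives the bound $O(r_t(u))$ in (\ref{small}). A given $\sigma$ is obtained by taking for $\nu$ the image of $\Lambda_\sigma$ under $h^{-1}$.
\end{remark}

\section{Examples}

Below, $P_1,P_2,\dots$ are independent, with $\PP(P_k>y)=y^{-\ell}$ for $y\ge1$. We may write $e^{s_k}=P_1\cdots P_k$.

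\begin{example}
\rm Let $q=1$, and let $\alpha$ be a probability on the unit sphere of $\R^d$ which gives mass $0$ to every proper subspace. Let $\nu$ be the image of $\ell e^{-r}r^{-1}dr\,\alpha(dv)$ under $(r,v)\mapsto rvv^{T}$. This defines a matrix gamma law in the sense of P\'{e}rez-Abreu and Stelzer (2014). The substitution $r=e^{-s/t}$ gives $(T_\sigma)$, where $\sigma$ is the image of $\ell\alpha$ under $v\mapsto e^{-1}vv^T$. This $\sigma$ is generic. Let $o_1,\dots,o_d$ be obtained by the Gram--Schmidt process from $d$ independent vectors of law $\alpha$, independent of the $P_k$. Proposition \ref{P2} gives
\[
Y_t^{-t}\toD\sum_{k=1}^dP_1\cdots P_k\;o_ko_k^T,\qquad(\det Y_t)^{-t}\toD P_1^dP_2^{d-1}\cdots P_d.
\]
\end{example}

\begin{example}
\rm Let $q=d$, so that $Y_t$ is a vector and powers are taken coordinatewise. Write $w\in S$ as $w_j=e^{-1/\xi_j}$, with $\xi_j\in[0,1]$ and $\max_j\xi_j=1$. Every law is generic here. So the limits $Y_0$ of $Y_t^{-t}$ with $\PP(\min_jY_{0,j}>1)>0$ are exactly those with
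\[
\PP(Y_{0,1}>y_1,\dots,Y_{0,d}>y_d)=\exp\Big(-\int\max_j(\xi_j\log y_j)\,d\sigma\Big),\qquad y_j\ge1,
\]
where $\int\xi_j\,d\sigma>0$ for each $j$. The domain of attraction of such a law is given by $(T_\sigma)$. Its margins are Pareto, and $\log Y_0$ is a min-stable exponential vector.
\end{example}

The last two examples have $d=2$, $q=1$ and $\ell=1$. They use the identity
\begin{equation}
\det\sum_ir_iv_iv_i^T=\sum_{i<k}r_ir_k\det(v_i,v_k)^2. \label{CB}
\end{equation}

\begin{example}\label{E3}
\rm Let $\nu$ be the image of $dr/r$ on $(0,1/2)$ under $r\mapsto rvv^T$, where $v=(1,r)^T$. Proposition \ref{P3} applies, including (\ref{type1}). Realize the jumps of $Y_t$ by $r_i=e^{-s_i/t}/2$. By (\ref{CB}),
\[
r_1r_2(r_1-r_2)^2\le\det Y_t\le r_1^2\Big(\sum_{i\ge1}r_i\Big)\Big(\sum_{k\ge2}r_k\Big),
\]
so $(\det Y_t)^t\to e^{-3s_1-s_2}$ almost surely. Also $\|Y_t\|^t\to e^{-s_1}$ and $Y_t/\tr Y_t\to\diag(1,0)$. Therefore
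\[
Y_t^{-t}\toD\diag(P_1,\ P_1^3P_2).
\]
Here $(T_\sigma)$ holds with $\sigma$ the unit mass at $\diag(1/e,0)$, and $Z_\sigma=\diag(1/P_1,0)$ is not the limit of $Y_t^t$. So genericity cannot be dropped from Proposition \ref{P2}.
\end{example}

\begin{example}\label{E4}
\rm For each $N\ge2$ there is a L\'{e}vy measure with $G(r)=-\log r$ on $(0,1]$ which satisfies $(C_1),\dots,(C_{N-1})$, and for which $Y_t^t$ has no limit in law.
\end{example}

To construct it, for $z\ge1$ and integers $j\ge1$ put
\[
p_j(z)=\frac1N\Big(1-\cos\frac{2\pi(j-z)}{N}\Big)\mathbf{1}_{[z,z+N]}(j),\qquad Q_k(z)=\sum_jp_j(z)^k.
\]
The $p_j$ are uniformly Lipschitz. The sum $Q_k(z)$ is that of a trigonometric polynomial of degree $k$ over $N$ equally spaced points. Hence $Q_1=1$ and $Q_k$ is constant for $k<N$, whereas $Q_N(z)$ is a constant plus a nonzero multiple of $\cos2\pi z$. Let $z(s)=1+\log\log(e+s)$ and $v_j=(\cos(1/j),\sin(1/j))^T$, and define
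\[
\int f\,d\nu=\int_0^\infty\sum_jp_j(z(s))\,f(e^{-s}v_jv_j^T)\,ds.
\]
Then $G(r)=-\log r$ on $(0,1]$, and
\[
M^u_{n,t}(f)=n!\int_{0<s_1<\dots<s_n<-\log u}\E f(\tau_u(y_t^t))\,ds_1\cdots ds_n,
\]
where $y_t=\sum_ie^{-s_i/t}v_{J_i}v_{J_i}^T$ and the $J_i$ are independent with $\PP(J_i=j)=p_j(z(s_i/t))$.

Fix $s_1<\dots<s_n$ and set $s_{n+1}=\infty$. Let $\kappa$ be the first index with $J_\kappa\ne J_1$, or $\kappa=n+1$ if there is none. All possible values of the $J_i$ are $\log\log(1/t)+O(1)$. So, uniformly in these values, $v_{J_i}\to(1,0)^T$, and $|\det(v_{J_i},v_{J_k})|^t\to1$ when $J_i\ne J_k$. With (\ref{CB}) this gives, uniformly,
\[
y_t^t-\diag(e^{-s_1},e^{-s_\kappa})\to0.
\]
Since $z(s_i/t)-z(1/t)\to0$, we also have $\PP(\kappa>k)=Q_k(z(1/t))+o(1)$ for $1\le k\le n$. For $n<N$ the law of $\kappa$ therefore converges, and $(C_n)$ follows by dominated convergence. For $n=N$ and $f=\tr$ we obtain
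\[
M^u_{N,t}(\tr)=A-A'\,Q_N(z(1/t))+o(1),
\]
where $A$ is a constant and $A'=N!\int(e^{-s_N}-u)\,ds_1\cdots ds_N>0$, the integral being over the same simplex. So $(C_N)$ fails.

By the theorem of Bar-Lev and Letac applied to $\tr Y_t$, any limit $Z$ of $Y_t^t$ would satisfy $\|Z\|<1$ almost surely. Proposition \ref{P1} thus shows that there is no limit.

\end{document}
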